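# Why Does the Radius Equal the Realized Variation? Short Proofs of Radius Saturation and the Detection Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Xu and Hu (2026) measure competitive balance by the radius of a graph-fused $\ell_1$ polytope onto which latent abilities are projected. Their central result, the radius saturation theorem, says that the variation of the projected vector is the smaller of the radius and the unconstrained variation. We prove it in full from Pythagoras' theorem and one triangle inequality, by comparing the projection with a single explicit point. The same comparison gives a sharp bound for inexact projections. We also shorten the proof of their inverse-square detection law. That law fails for some low target powers, and we prove it under a necessary and sufficient condition that all conventional choices of level and power satisfy.

## 1 Introduction

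Projection is a convenient way to give a continuous random vector exact zeros or exact ties. It has been used for sparse priors (Xu and Duan, 2023), constrained inverse problems (Everink et al., 2022), and paired comparisons (Li, Xu and Hu, 2026, henceforth LXH). In the last setting the radius of the constraint set is the quantity of interest. Its interpretation rests on the radius saturation theorem (LXH, Theorem 3.4), by which a binding radius equals the sum of the ability gaps over the comparison graph. The inverse-square detection law (LXH, Theorem 3.10) then converts the radius into a number of matches.

Saturation is an instance of the classical fact that exterior points project to the boundary. For particular sets it can be read from a formula for the projection, such as soft thresholding (Xu and Duan, 2023) or a multiplier equation (Heaton, 2024). LXH argue by contradiction: the strictly feasible set is relatively open, so a projection with slack would be a local minimizer, hence a global one, hence the unconstrained solution. The shortest earlier argument we know is folklore. It also starts from openness, and gets its contradiction from a sufficiently small step toward the exterior point. The underlying observation about segments is recorded, for example, as `segment_to_closest_point` in the Isabelle/HOL analysis library.

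We keep the direction of that step and let the unused radius determine its length. Feasibility is then one inequality, and minimality says directly that the unused radius is zero. Explicit convex combinations of a feasible and an infeasible point are familiar from error bounds in convex programming (Robinson, 1975), and we borrow the device from there.

The note contributes three things. First, it proves saturation for every graph and every $r\ge0$ without neighborhoods, optimality conditions or contradiction. Second, it bounds the radius that an approximate projection can leave unused. Third, it determines exactly when the detection law holds, using the classical method of local alternatives (van der Vaart, 1998, Chapter 14). No result of LXH is assumed.

## 2 Motivating Examples

**Two teams.** With two teams and one edge, a centered ability vector is $(s/2,-s/2)$ and its variation is $|s|$. Projection clips $s$ to $[-r,r]$. If the unconstrained gap exceeds $r$, any feasible gap below $r$ can be improved by spending the remaining radius. General graphs have no clipping formula, but the remaining radius can still be spent.

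**Four matches.** Consider the two-sided normal-approximation test of win probability $1/2$ at nominal level $0.05$. After four matches it rejects exactly when all four results agree, which has probability $1/8$ under parity. A target power of $0.1$ is therefore met by four matches however small the radius is, although it exceeds the nominal level.

After five matches the test again rejects only when all results agree. At any win probability $w\in(0,1)$, the power thus falls from $w^4+(1-w)^4$ to $w^5+(1-w)^5$. Such saw-toothed power is well known for binomial tests (Chernick and Liu, 2002).

These examples raise two questions.

- **(Q1)** *Can the remaining radius be spent in one explicit step on any graph?*
- **(Q2)** *For which levels and target powers does the required number of matches grow like $r^{-2}$?*

## 3 A Direct Treatment of the Structural Radius

### 3.1 Projection model

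We fix one period and omit its index. Let $A$ be the oriented incidence matrix of a comparison graph on $N\ge2$ teams with edge multiset $E$, so that $\|A\vartheta\|_1=\sum_{(i,j)\in E}|\vartheta_i-\vartheta_j|$. For $r\ge0$ and $\beta\in\mathbb R^N$, put
$$
\mathcal K_r=\{\vartheta\in\mathbb R^N:\|A\vartheta\|_1\le r,\ \mathbf 1^\top\vartheta=0\},
\qquad
\theta(r)=\arg\min_{\vartheta\in\mathcal K_r}\|\vartheta-\beta\|_2^2 .
$$
The set $\mathcal K_r$ is closed, convex and contains $0$, so $\theta(r)$ is well defined. Write
$$
H=I_N-N^{-1}\mathbf 1\mathbf 1^\top,\qquad b=H\beta,\qquad Z=\|Ab\|_1 .
$$
LXH draw $\beta$ from a Gaussian law, but here it is arbitrary. All proofs are in Appendix A.

### 3.2 Saturation of the radius

**Theorem 3.1 (Radius saturation; LXH, Theorem 3.4).** *For every $\beta\in\mathbb R^N$ and $r\ge0$,*
$$
\|A\theta(r)\|_1=\min\{r,Z\}.
$$
*More precisely, $\theta(r)=H\beta$ if $r\ge Z$, and $\|A\theta(r)\|_1=r$ if $r<Z$.*

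The proof answers (Q1). Moving a fraction $t$ of the way to $b$ adds at most $tZ$ to the variation. When $r<Z$, the fraction $t=\{r-\|A\theta(r)\|_1\}/Z$ is therefore affordable, and it must vanish because no feasible point is closer to $b$.

The only properties used are that $\vartheta\mapsto\|A\vartheta\|_1$ is convex and nonnegative. Disconnected graphs, weighted edges and $r=0$ need no separate treatment. Because the step is explicit, it also applies when the projection is computed only approximately.

**Proposition 3.2 (Near-saturation of inexact projections).** *Let $r<Z$ and $\varepsilon\ge0$. If $x\in\mathcal K_r$ and $\|x-b\|_2\le(1+\varepsilon)\|\theta(r)-b\|_2$, then*
$$
r-\varepsilon(Z-r)\le\|Ax\|_1\le r .
$$
*For two teams joined by one edge, the lower bound is attained whenever it is nonnegative.*

### 3.3 Detection near parity

Now let the graph be connected, fix a team $i$, and let $\sigma(x)=(1+e^{-x})^{-1}$. Under a complete symmetric schedule, LXH model the number of wins in $m$ matches as
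$$
W_m\sim\operatorname{Binomial}\{m,w_i(\theta)\},\qquad
w_i(\theta)=\frac1{N-1}\sum_{j\ne i}\sigma(\theta_i-\theta_j).
$$
Fix $0<\alpha<1-\nu<1$ and write $z=z_{1-\alpha/2}$ for the normal quantile. The test rejects parity when $|S_m|>z$, where $S_m=(2W_m-m)/\sqrt m$. Its power and the required number of matches are
$$
p_m(\theta)=\Pr\nolimits_\theta(|S_m|>z),\qquad
m_i(r)=\min\Bigl\{m\ge1:\sup_{\theta\in\mathcal K_r}p_m(\theta)\ge1-\nu\Bigr\}.
$$
The actual size $\alpha_m=p_m(0)$ need not equal the nominal level $\alpha$.

Let $P(x)=\Phi(x-z)+\Phi(-x-z)$. This function is even, and $P'(x)=\phi(x-z)-\phi(x+z)>0$ for $x>0$. It therefore increases strictly from $\alpha$ to $1$ on $[0,\infty)$. Let $d>0$ solve $P(d)=1-\nu$, and set
$$
\varrho_i=\sup_{u\in\mathcal K_1}u_i,\qquad c=\frac{N\varrho_i}{4(N-1)} .
$$
The constants $d$ and $c$ are the $d_{\alpha,\nu}$ and $c_{A,i}$ of LXH.

**Theorem 3.3 (Inverse-square detection law, with its exact range).** *The relation*
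$$
m_i(r)=\frac{d^2}{4c^2}\,r^{-2}\{1+o(1)\},\qquad r\downarrow0, \tag{1}
$$
*holds if and only if*
$$
\alpha_m<1-\nu\quad\text{for every }m\ge1. \tag{2}
$$
*Condition (2) holds whenever $1-\nu>z^{-2}$. If (2) fails, $m_i(r)$ is bounded. For the complete graph with each pair counted once, the constant in (1) is $4(N-1)^2d^2$.*

This answers (Q2). For $\alpha\le0.05$, every target power of at least $0.27$ satisfies (2).

**Remark 3.4 (Why the condition is needed).** LXH assume only $1-\nu>\alpha$. If their phrase "level-$\alpha$" means $\alpha_m\le\alpha$ for all $m$, then (2) follows and Theorem 3.3 contains their statement. If $\alpha$ is the nominal level, the four-match example contradicts that statement, and Theorem 3.3 proves it in every case where it is true.

**Remark 3.5 (What the proof avoids).** The argument of LXH uses a lemma on maximal drift, a classification of extreme points and the Berry–Esseen theorem. It also takes the power to increase with $m$, which Section 2 shows can fail. The proof below uses a first-order expansion, compactness and the central limit theorem. The expansion and the bound $u_i\le1/N$ on the complete graph both appear in LXH, and we rederive them.

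## 4 Discussion

Radius saturation reduces to one comparison, because unused radius pays for a definite step toward the unconstrained vector. The earlier proofs were already elementary, and the geometric idea is classical. The simplification is that one inequality replaces their topological and local-to-global steps, and the same inequality gives a sharp error bound. For the detection law, the shorter argument also identifies the missing hypothesis.

The correction affects no conventional choice of level and power, and none of the empirical findings of LXH. Like the original, Theorem 3.3 concerns binary outcomes near parity and gives no error bound at the radii fitted to real leagues.

# Supplementary Material

## A Proofs for Section 3

**Proof of Theorem 3.1.** Since $\beta-b$ is a multiple of $\mathbf 1$, every zero-sum $\vartheta$ satisfies $\|\vartheta-\beta\|_2^2=\|\vartheta-b\|_2^2+\|b-\beta\|_2^2$. Thus $\theta=\theta(r)$ is the point of $\mathcal K_r$ nearest to $b$. If $r\ge Z$, that point is $b$.

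If $r<Z$, put $t=(r-\|A\theta\|_1)/Z\in[0,1)$. The zero-sum vector $y=(1-t)\theta+tb$ satisfies $\|Ay\|_1\le\|A\theta\|_1+tZ=r$, so
$$
\|\theta-b\|_2\le\|y-b\|_2=(1-t)\|\theta-b\|_2 .
$$
As $b\notin\mathcal K_r$, the left side is positive. Hence $t=0$, that is, $\|A\theta\|_1=r$. ∎

**Proof of Proposition 3.2.** Put $v=\|Ax\|_1\le r$ and $t=(r-v)/(Z-v)\in[0,1)$. The zero-sum vector $y=(1-t)x+tb$ satisfies $\|Ay\|_1\le(1-t)v+tZ=r$. Therefore
$$
0<\|\theta(r)-b\|_2\le(1-t)\|x-b\|_2\le\frac{Z-r}{Z-v}(1+\varepsilon)\|\theta(r)-b\|_2 .
$$
This gives $Z-v\le(1+\varepsilon)(Z-r)$, which is the lower bound.

For two teams and one edge, $\theta(r)=(r/Z)b$. If $v=r-\varepsilon(Z-r)\ge0$, then $x=(v/Z)b$ has variation $v$ and lies at distance $(1+\varepsilon)\|\theta(r)-b\|_2$ from $b$. ∎

The last proof uses the following case of Lindeberg's central limit theorem (Billingsley, 1995, Theorem 27.2). If $T_n$ is a finite sum of independent centered variables, each bounded in absolute value by $\epsilon_n\to0$, and $\operatorname{Var}(T_n)\to1$, then $T_n$ converges in distribution to $N(0,1)$.

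**Proof of Theorem 3.3.** If $\alpha_m\ge1-\nu$ for some $m$, then $m_i(r)\le m$ for all $r$ because $0\in\mathcal K_r$, and (1) fails. Under parity $S_m$ has mean $0$ and variance $1$, so Chebyshev's inequality gives $\alpha_m\le z^{-2}$ and hence the sufficient condition. From now on assume (2).

*Limiting power.* We have $\mathcal K_r=r\mathcal K_1$ for $r>0$, and $\mathcal K_1=-\mathcal K_1$. By connectivity, the coordinates of any $u\in\mathcal K_1$ differ by at most $1$. They sum to zero, so $\mathcal K_1$ is compact. It contains a positive multiple of $He_i$, so $c>0$.

Put $\ell(u)=Nu_i/\{2(N-1)\}$, which maps $\mathcal K_1$ onto $[-2c,2c]$. From $\sigma(x)=1/2+x/4+o(x)$ and $\sum_j(u_i-u_j)=Nu_i$,
$$
2w_i(ru)-1=r\ell(u)+o(r)\qquad\text{uniformly in }u\in\mathcal K_1 .
$$
Take any sequence of triples $(r,m,u)$ with $r\to0$, $m\to\infty$, $r\sqrt m\to s<\infty$ and $u\to u^*$ in $\mathcal K_1$. Under $\theta=ru$, the statistic $S_m$ has mean $\sqrt m(2w_i-1)\to s\ell(u^*)$ and variance $4w_i(1-w_i)\to1$. Its independent centered summands are bounded by $2/\sqrt m$. The central limit theorem gives
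$$
p_m(ru)\to P\{s\ell(u^*)\}. \tag{3}
$$

*Upper bound.* Fix $s>d/(2c)$ and $u\in\mathcal K_1$ with $\ell(u)=2c$, and take $m=\lceil s^2/r^2\rceil$. By (3), $p_m(ru)\to P(2cs)>1-\nu$, so $m_i(r)\le m$ for all small $r$. Hence $\limsup_{r\downarrow0}r\sqrt{m_i(r)}\le d/(2c)$.

*Lower bound.* Let $s=\liminf_{r\downarrow0}r\sqrt{m_i(r)}$, which is finite by the upper bound. Each $p_m$ is continuous and $\mathcal K_1$ is compact, so for small $r$ there is $u^{(r)}\in\mathcal K_1$ with $p_{m_i(r)}(ru^{(r)})\ge1-\nu$. Choose a sequence $r\downarrow0$ along which $r\sqrt{m_i(r)}\to s$ and $u^{(r)}$ converges to some $u^*$.

For each fixed $m$ we have $p_m(ru^{(r)})\to\alpha_m<1-\nu$. Thus $m_i(r)$ takes each value only finitely often along the sequence, and so tends to infinity. Now (3) applies and yields
$$
P(d)=1-\nu\le P\{s\ell(u^*)\}\le P(2cs).
$$
Hence $s\ge d/(2c)$. The two bounds together prove (1).

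*Complete graph.* For $u\in\mathcal K_1$,
$$
Nu_i=\sum_{j\ne i}(u_i-u_j)\le\|Au\|_1\le1,
$$
with equality at $u=He_i/(N-1)$. So $\varrho_i=1/N$, $c=1/\{4(N-1)\}$, and $d^2/(4c^2)=4(N-1)^2d^2$. ∎
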